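# Tukey Depth Mechanisms by Halving: A Short Proof for Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Restricted Tukey Depth Mechanism privately estimates a Gaussian mean in Mahalanobis distance, with no prior bounds on the mean or covariance. Its known analysis compares volumes of depth regions, once to show that the privacy test passes and again to show that the output is accurate. We replace both arguments with one change of variables: moving an inaccurate point halfway to the mean multiplies its weight by an exponentially large factor, while the Jacobian is only $2^{-d}$. The proof applies to the unmodified mechanism, removes a logarithmic term from the stated sample complexity, and uses no outside result except uniform convergence for halfspaces. The same tools give the accuracy of the bounded-domain mechanism and the privacy of implementations based on approximate volumes.

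## I. Introduction

A basic problem in differentially private statistics [1] is to estimate $\mu$ from $n$ samples of $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ when both parameters are unknown. Error is measured in the Mahalanobis norm $\|u\|_\Sigma=\|\Sigma^{-1/2}u\|_2$. Brown, Gaboardi, Smith, Ullman, and Zakynthinou (BGSUZ) [2] showed that error $\alpha$ is achievable under $(\varepsilon,\delta)$-privacy with roughly
$$\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}$$
samples. Brown and Zakynthinou [3] implemented this estimator, and its guarantee is the central theorem of their paper. We give a short proof of that theorem.

### A. Background: The Restricted Tukey Depth Mechanism

The *Tukey depth* $T_x(y)$ is the smallest number of records of the dataset $x$ that lie in a closed halfspace whose boundary passes through $y$ [4]. The *restricted exponential mechanism* $\mathcal M(x)$, a variant of the mechanism of McSherry and Talwar [5], samples from the density proportional to
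$$w_x(y)=e^{\lambda T_x(y)}\,\mathbf 1\{T_x(y)\ge t\},\qquad \lambda=\varepsilon_e/2,\quad t=\lceil n/4\rceil .$$
This weight is integrable, since it vanishes outside the convex hull of $x$. If its integral is zero, $\mathcal M(x)$ returns FAIL.

Because the support depends on the data, $\mathcal M$ alone is not private. Call $x$ *safe* if $\mathcal M(x)$ is $(\varepsilon_e,\delta_e)$-indistinguishable from $\mathcal M(x')$ for every adjacent $x'$. The full estimator first checks that its input is far from unsafe, using the propose-test-release (PTR) method of Dwork and Lei [6].

> **Algorithm 1: the Restricted Tukey Depth Mechanism $\mathcal A$ [2].**
>
> *PTR check*
> 1. Let $h(x)$ be the Hamming distance from $x$ to the nearest unsafe dataset (or $n$, if there is none).
> 2. If $h(x)+\mathrm{Lap}(1/\varepsilon_p)<\frac1{\varepsilon_p}\log\frac1{2\delta_p}$, return FAIL.
>
> *Sampling*
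>
> 3. Return $\mathcal M(x)$.

Given a budget $(\varepsilon,\delta)$, we set $\varepsilon_p=\varepsilon_e=\varepsilon/2$ and $\delta_p=\delta_e=\delta$. Our accuracy proof works for any $\varepsilon_p,\varepsilon_e\in[\varepsilon/4,\varepsilon]$ and $\delta_p,\delta_e\in[\delta/2,\delta]$. This covers the normalizations of [2] and of the exact implementation in [3].

### B. Our Contributions: One Inequality, Used Twice

1. **Accuracy by halving.** On typical data, every possible output at distance more than $r$ from $\mu$ gains depth $rn/20$ when moved halfway to $\mu$. Such outputs therefore have total probability at most $2^de^{-\lambda rn/20}$. Taking $r=\alpha$ gives accuracy.

2. **Safety from accuracy.** Taking $r=1/2$ shows that all datasets near the sample put nearly all their mass on one fixed ellipsoid. There the restriction is inactive, and $\mathcal M$ is the ordinary exponential mechanism. Hence all these datasets are safe.

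The proof estimates no volumes and contains no sum over depth levels. Appendices A and B apply its lemmas to the two further theorems of [3].

## II. Preliminaries

Two datasets of size $n$ are *adjacent* if they differ in at most one record. Random variables $U,U'$ are *$(\varepsilon,\delta)$-indistinguishable*, written $U\approx_{(\varepsilon,\delta)}U'$, if
$$\Pr[U\in S]\le e^\varepsilon\Pr[U'\in S]+\delta$$
for all measurable $S$, and likewise with $U$ and $U'$ exchanged. An algorithm is *$(\varepsilon,\delta)$-differentially private* if its outputs on adjacent datasets are always $(\varepsilon,\delta)$-indistinguishable. A *$\gamma$-corruption* of a dataset replaces at most $\gamma n$ of its records arbitrarily.

Replacing one record changes every halfspace count by at most one, so it changes $T_x(y)$ by at most one. A variable $L\sim\mathrm{Lap}(1/\varepsilon_p)$ is symmetric and satisfies $\Pr[L\ge u]\le\frac12e^{-\varepsilon_pu}$ for every real $u$. The standard normal distribution function $\Phi$ satisfies
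$$\Phi(-\tfrac12)>0.308,\qquad \Phi(-1)<0.159,\qquad \Phi'\ge\tfrac15\ \text{ on }[-1,0].$$

Our one external result is the classical uniform law for halfspaces, which the earlier analyses also use. It follows from [7, Theorem 8.3.23] and the bounded differences inequality, since halfspaces have VC dimension $d+1$.

**Fact 1.** *There is an absolute constant $c$ with the following property. Let $P_n$ be the empirical measure of $n$ independent samples from a distribution $P$ on $\mathbb R^d$, and let $0<\beta<1$. With probability at least $1-\beta$, every closed halfspace $H$ satisfies*
$$|P_n(H)-P(H)|\le c\sqrt{(d+\log(1/\beta))/n}.$$

## III. Related Work

Kaplan, Sharir, and Stemmer [8] and Liu, Kong, Kakade, and Oh [9] analyzed the exponential mechanism with Tukey depth on a bounded domain. The closest work to ours is that of BGSUZ. They bound the distance to unsafety through a ratio of volumes of depth regions involving two auxiliary parameters [2, Lemma 3.8]. They then estimate that ratio for Gaussian data, and prove accuracy by a separate calculation with level sets [2, Lemma 3.10]. These are the steps we replace. We keep their comparison of empirical and population depth, their case split for PTR, and their insight that safety holds when little weight lies near the threshold.

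Liu, Kong, and Oh [10], Hopkins, Kamath, Majid, and Narayanan [11], and Asi, Ullman, and Zakynthinou [12] give general ways to obtain private estimators from robust ones. Their accuracy proofs also compare volumes. Ramsay, Jagannath, and Chenouri [13] prove concentration for depth-based exponential mechanisms with a data-independent prior.

Shrinking toward an optimum is an old idea for log-concave weights. Versions appear in the work of Blum and Kalai [14] and Klartag and Milman [15], and Bassily, Smith, and Thakurta [16] use a related radial argument for private convex optimization. The Tukey weight is a step function and is not log-concave in general, but we show that the single comparison of $y$ with its midpoint to $\mu$ survives. Lemma 2 below is folklore, and a version of it appears in [3].

**Guarantees of the mechanism.** The following theorem is due to BGSUZ [2, Theorem 3.2] and is restated in [3]. In those statements, the second term has $\log(1/\alpha\varepsilon\beta)$ where we have the smaller $\log(1/\beta)$.

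**Theorem 1.** *For all $\varepsilon,\delta>0$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private. Moreover, there is an absolute constant $C$ such that the following holds for all $0<\alpha,\beta,\varepsilon<1$, $0<\delta\le\frac12$, $\mu\in\mathbb R^d$, and positive definite $\Sigma$. Let $x$ be a sample from $\mathcal N(\mu,\Sigma)^{\otimes n}$, or an $(\alpha/320)$-corruption of one. If*
$$n\ge C\left(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right),\tag{1}$$
*then, with probability at least $1-\beta$, the algorithm does not fail and $\|\mathcal A(x)-\mu\|_\Sigma\le\alpha$.*

## IV. Our Proof

Place the origin at $\mu$ and write $\|\cdot\|$ for $\|\cdot\|_\Sigma$.

### A. Accuracy by Halving

Call a dataset $z$ *$r$-typical* if
$$\big|T_z(y)-n\Phi(-\|y\|)\big|\le rn/40\qquad\text{for all }y\in\mathbb R^d .$$
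When $r\le1$, the values of $\Phi$ listed above give
$$T_z(y)>0.28n\ \text{ if }\|y\|\le\tfrac12,\qquad T_z(y)<0.19n\ \text{ if }\|y\|>1.\tag{2}$$

**Lemma 1 (Halving).** *If $0<r\le1$ and $z$ is $r$-typical, then $\mathcal M(z)$ does not fail and*
$$\Pr\big[\|\mathcal M(z)\|>r\big]\le2^de^{-\lambda rn/20}.$$

*Proof.* By (2), $w_z$ has positive integral and vanishes outside the unit ball. For $r<\|y\|\le1$, the bound $\Phi'\ge\frac15$ gives
$$T_z(y/2)-T_z(y)\ \ge\ \frac n5\cdot\frac{\|y\|}2-2\cdot\frac{rn}{40}\ \ge\ \frac{rn}{20}.\tag{3}$$
In particular, $y/2$ clears the threshold $t$ whenever $y$ does. Thus $w_z(y)\le e^{-\lambda rn/20}\,w_z(y/2)$ for all $\|y\|>r$, and
$$\int_{\|y\|>r}w_z(y)\,dy\ \le\ e^{-\lambda rn/20}\int_{\mathbb R^d}w_z(y/2)\,dy\ =\ 2^de^{-\lambda rn/20}\int_{\mathbb R^d}w_z(y)\,dy.\qquad\blacksquare$$

### B. Safety by Conditioning

**Lemma 2.** *Let $G,G'$ be events of probability at least $1-p>0$. If $U$ conditioned on $G$ and $U'$ conditioned on $G'$ are $(\varepsilon,\delta)$-indistinguishable, then $U\approx_{(\varepsilon,\delta+p)}U'$.*

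*Proof.* We have $\Pr[U\in S]\ge(1-p)\Pr[U\in S\mid G]$ for every $S$, and likewise for $U'$. Apply this to the complement of $S$ for $U$, and to $S$ itself for $U'$:
$$\begin{aligned}\Pr[U\in S]&\le p+(1-p)\Pr[U\in S\mid G]\\&\le p+\delta+e^\varepsilon(1-p)\Pr[U'\in S\mid G']\ \le\ p+\delta+e^\varepsilon\Pr[U'\in S].\end{aligned}$$
The other direction is symmetric. $\blacksquare$

**Corollary 1.** *Let $z,z'$ be adjacent, and let $B$ be a measurable set on which $T_z,T_{z'}\ge t$. If each of $\mathcal M(z)$ and $\mathcal M(z')$ lies in $B$ with probability at least $1-p$, then $\mathcal M(z)\approx_{(\varepsilon_e,p)}\mathcal M(z')$.*

*Proof.* We may assume $p<1$. Conditioned on $B$, the densities are proportional to $e^{\lambda T_z}$ and $e^{\lambda T_{z'}}$. These weights agree within a factor $e^\lambda$, and so do their integrals over $B$. The conditional densities therefore agree within $e^{2\lambda}=e^{\varepsilon_e}$, and Lemma 2 applies. $\blacksquare$

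### C. Privacy Guarantees

The following standard argument holds for any score $h$ and any sampler $\mathcal M$ in Algorithm 1.

**Lemma 3 (PTR).** *Fix $x,x'$ with $|h(x)-h(x')|\le\Delta$. Suppose that either both scores are at most $0$, or $\mathcal M(x)\approx_{(\varepsilon_e,\delta_e)}\mathcal M(x')$. Then $\mathcal A(x)$ and $\mathcal A(x')$ are $(\Delta\varepsilon_p+\varepsilon_e,\ \max\{\delta_p,\delta_e\})$-indistinguishable.*

*Proof.* Let $\pi,\pi'$ be the probabilities of passing the check, and put $a=e^{\Delta\varepsilon_p}$. A shift by at most $\Delta$ changes the Laplace density by a factor of at most $a$. Hence $\pi\le a\pi'$ and $1-\pi\le a(1-\pi')$. Now
$$\Pr[\mathcal A(x)\in S]=(1-\pi)\,\mathbf 1\{\mathrm{FAIL}\in S\}+\pi\Pr[\mathcal M(x)\in S].$$
The first term is at most $a$ times its counterpart for $x'$. If $h(x)\le0$, the second term is at most $\pi\le\delta_p$. Otherwise it is at most $ae^{\varepsilon_e}\pi'\Pr[\mathcal M(x')\in S]+\delta_e$. The other direction is symmetric. $\blacksquare$

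### D. Proof of Theorem 1

*Privacy.* A Hamming distance to a fixed set has sensitivity one, and $h(x)>0$ means that $x$ is safe. Lemma 3 with $\Delta=1$ gives $(\varepsilon,\delta)$-privacy.

*The input is typical.* For $v\ne0$, the halfspace $\{u:\langle u,v\rangle\ge\langle y,v\rangle\}$ has Gaussian measure $\Phi\big(-\langle y,v\rangle/\sqrt{v^\top\Sigma v}\big)$. By Cauchy–Schwarz, the minimum over $v$ is $\Phi(-\|y\|)$. Taking minima in Fact 1 and using (1), the uncorrupted sample is $(\alpha/8)$-typical with probability at least $1-\beta/3$. Corruption changes depths by at most $\alpha n/320$, so $x$ is then $(\alpha/4)$-typical. Fix such an $x$.

*The check passes.* Every dataset $z$ within Hamming distance $n/160$ of $x$ is $\frac12$-typical. Let $B=\{y:\|y\|\le\frac12\}$. By (2), $T_z\ge t$ on $B$. By Lemma 1 with $r=\frac12$ and by (1),
$$\Pr[\mathcal M(z)\notin B]\le2^de^{-\lambda n/40}\le\delta_e .$$
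By Corollary 1, every dataset within distance $n/160-1$ of $x$ is therefore safe. So $h(x)\ge n/160-1$, and the check fails with probability at most
$$\frac{e^{-\varepsilon_ph(x)}}{4\delta_p}\le\frac{e^{-\varepsilon_pn/160}}{\delta_p}.$$

*The output is accurate.* Apply Lemma 1 to $x$ with $r=\alpha$. Altogether, the probability of FAIL or of error greater than $\alpha$ is at most
$$\frac\beta3+\frac{e^{-\varepsilon_pn/160}}{\delta_p}+2^de^{-\varepsilon_e\alpha n/40}.$$
For $C$ large enough, (1) makes each of the last two terms at most $\beta/3$. $\blacksquare$

## V. Conclusions

One tail bound controls both stages of the Restricted Tukey Depth Mechanism. At radius $\alpha$ it gives accuracy. At radius $1/2$ it tolerates changes to a constant fraction of the records, and so places the input far from unsafety. This also explains why $\log(1/\delta)$ is never divided by $\alpha$: the parameter $\delta$ enters only at the constant radius. We have not optimized the numerical constants.

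## Appendix A. Implementations via Exact or Approximate Volumes

Theorem 1 does not depend on the appendices. Here we treat the implemented algorithms of [3], whose definitions involve volumes.

### A. Computational Details

Let $V_\ell(x)=\mathrm{Vol}\{y:T_x(y)\ge\ell\}$. The values $V_0=\infty$ and $V_\ell=0$ for $\ell>n/2$ are known exactly. An oracle supplies estimates $V'_\ell(x)$ of the others. With probability at least $1-\beta_v$ the estimates are *valid*, meaning that $(1-\eta)V_\ell\le V'_\ell\le(1+\eta)V_\ell$ for all $\ell$. Put
$$\rho=\frac{1+\eta}{1-\eta},\qquad\theta=\frac{\delta_e}{4e^{\varepsilon_e}},\qquad s=\Big\lceil\frac{4\log\rho}{\varepsilon_e}\Big\rceil,\qquad\varepsilon_2=\varepsilon_e+2\log\rho .$$

*The check* follows Amin, Joseph, Ribero, and Vassilvitskii [17]. Call a pair of integers $(k,g)$ with $0\le k<t$ and $g>0$ a *witness* for $x$ if
$$V'_{t+k+g+1}(x)>0\qquad\text{and}\qquad V'_{t-k-1}(x)\le\theta e^{\lambda g}\,V'_{t+k+g+1}(x).$$
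The score $h(x)$ is replaced by $\tilde h(x)$, the largest $k$ in a witness, or $-1$ if there is no witness.

*The sampler* chooses a level $\ell\ge t$ with probability proportional to $c_\ell V'_\ell(x)$, where $c_\ell=e^{\lambda\ell}-e^{\lambda(\ell-1)}$ for $\ell>t$. It then draws an approximately uniform point of $\{T_x\ge\ell\}$. This draw has total variation error $\tau$ outside a failure event of probability $\zeta$, so its law is within $\tau+\zeta$ of uniform.

Write $\mathcal M_0$ for the sampler with exact volumes and exact draws. If $c_t=e^{\lambda t}$, the weights telescope and $\mathcal M_0=\mathcal M$. The formula displayed in [3] instead has $c_t=e^{\lambda t}-e^{\lambda(t-1)}$, which subtracts $e^{\lambda(t-1)}$ from $w_x$ on its support. We allow either choice.

### B. Privacy Guarantees

**Theorem 2.** *The implemented algorithm is $(\varepsilon',\delta')$-differentially private for*
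$$\varepsilon'=(s+1)\varepsilon_p+\varepsilon_2,\qquad\delta'=\beta_v+\max\big\{\delta_p,\ \rho^2\delta_e+(1+e^{\varepsilon_2})(\tau+\zeta)\big\}.$$

*Proof.* Fix adjacent $x,x'$ and any valid estimates for each. We use repeatedly that $V_{\ell+1}(x)\le V_\ell(x')\le V_{\ell-1}(x)$.

*Sensitivity* (as in [3], [17]). Let $(k,g)$ be a witness for $x$ with $k\ge s+1$. Then
$$V'_{t-k+s}(x')\le\rho V'_{t-k-1}(x),\qquad V'_{t+k+g}(x')\ge\rho^{-1}V'_{t+k+g+1}(x).$$
Since $\rho^2\le e^{\lambda s}$, the pair $(k-s-1,\,g+s)$ is a witness for $x'$. Scores are always at least $-1$, so by symmetry $|\tilde h(x)-\tilde h(x')|\le s+1$.

*Safety.* Suppose one of the two datasets, say $x$, has a witness $(k,g)$. Validity and monotonicity give $V_{t-1}(x)\le\rho\theta e^{\lambda g}V_{t+g+1}(x)$. Let $B=\{T_x\ge t+1\}$. For either $z\in\{x,x'\}$ we have $T_z\ge t$ on $B$, and
$$\int_{B^c}w_z\le e^{\lambda(t+1)}V_{t-1}(x),\qquad\int w_z\ge e^{\lambda(t+g)}V_{t+g+1}(x)>0 .$$
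So Corollary 1 applies with $p=e^\lambda\rho\theta$.

The second choice of $c_t$ removes weight at most $e^{\lambda(t-1)}V_{t-1}(x)$, and so moves each law by at most $q=e^{-\lambda}\rho\theta$ in total variation. Since $p+(1+e^{2\lambda})q\le3e^\lambda\rho\theta\le\rho\delta_e$, both choices satisfy
$$\mathcal M_0(x)\approx_{(\varepsilon_e,\,\rho\delta_e)}\mathcal M_0(x').$$

*Approximation* (as in [3], [8]). Valid estimates change each level probability by a factor in $[\rho^{-1},\rho]$, and the final draw adds total variation error at most $\tau+\zeta$. Whenever either dataset has a witness, the actual samplers are therefore indistinguishable with parameters
$$\big(\varepsilon_2,\ \rho^2\delta_e+(1+e^{\varepsilon_2})(\tau+\zeta)\big).$$
Lemma 3 with $\Delta=s+1$ gives $(\varepsilon',\delta'-\beta_v)$-indistinguishability for every fixed pair of valid estimates. Averaging gives the same bound conditioned on validity, and Lemma 2 removes the conditioning. $\blacksquare$

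For comparison, put $\varepsilon_1=(2+8\varepsilon_e^{-1}\log\rho)\varepsilon_p$. The parameters stated in [3] are $\varepsilon_1+\varepsilon_2$ and
$$2(2e^{\varepsilon_1+\varepsilon_2}+1)(\beta_v+\zeta)+\max\big\{\delta_p,\ e^{\varepsilon_1}\big(\rho\delta_e+(1+e^{\varepsilon_2})\tau\big)\big\}.$$
Theorem 2 implies this bound, because $(s+1)\varepsilon_p\le\varepsilon_1$ and $\rho\le e^{\varepsilon_1}$. The latter holds since their approximate algorithm sets $\varepsilon_p/\varepsilon_e=5/12$.

### C. Accuracy of the Exact Implementation

With exact volumes and draws, the accuracy claim of Theorem 1 also holds for the score $\tilde h$. Let $x$ be $1$-typical, let $n\ge200$, and take $k=g=\lfloor n/100\rfloor$. Then $t-k-1\ge0.19n$ and $t+k+g+1\le0.28n$, so (2) gives
$$0<V_{t-k-1}(x)\le2^dV_{t+k+g+1}(x).$$
Under (1) we have $2^d\le\theta e^{\lambda g}$. Hence $(k,g)$ is a witness and $\tilde h(x)\ge n/160-1$, which is the bound used in Section IV-D.

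Lemma 1 holds for either choice of $c_t$, because subtracting the same constant from two weights, while keeping them positive, only increases the ratio of the larger to the smaller. The rest of the proof is unchanged.

## Appendix B. Accuracy Guarantees of BoxEM

BoxEM [8], [9] has no check and no threshold. It samples from the density proportional to $e^{\varepsilon T_x(y)/2}$ on a fixed box. We allow any convex body $K$ in place of the box.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $0<\alpha,\beta,\varepsilon<1$ and $D\ge1$. Suppose $\mu\in K$ and $\|y-\mu\|_\Sigma\le D$ for all $y\in K$. If $x\sim\mathcal N(\mu,\Sigma)^{\otimes n}$ and*
$$n\ge C\left(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha\varepsilon}+\frac{d\log(2D)}{\varepsilon}\right),$$
*then the output $\hat\mu$ satisfies $\|\hat\mu-\mu\|_\Sigma\le\alpha$ with probability at least $1-\beta$.*

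*Proof.* Place the origin at $\mu$. As in Section IV-D, $x$ is $\alpha$-typical with probability at least $1-\beta/3$. Fix such an $x$. By convexity, the map $y\mapsto y/a$ sends $K$ into itself for every $a\ge1$.

If $\alpha<\|y\|\le1$, dividing by $2$ gains depth at least $\alpha n/20$, by (3). If $y\in K$ and $\|y\|>1$, dividing by $2D$ gains depth at least $n/20$, by (2). The change of variables in Lemma 1, applied to each of these two regions, gives
$$\Pr\big[\|\hat\mu\|>\alpha\big]\le2^de^{-\varepsilon\alpha n/40}+(2D)^de^{-\varepsilon n/40}\le\frac{2\beta}3.\qquad\blacksquare$$

For $K=[-R,R]^d$ containing $\mu$, with $R\ge1$ and $\Sigma\succeq I$, take $D=2R\sqrt d$. For a Euclidean ball of radius $R$ containing $\mu$, take $D=2R$. This recovers the BoxEM theorem of [3], whose bound has $\log(1/\alpha\varepsilon\beta)$ in the second term and $d\log(dR/\alpha)/\varepsilon$ as the third. The upper bound on $\Sigma$ assumed there is not needed.
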